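\documentclass[journal]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}
\allowdisplaybreaks[4]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathbf{X}}\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}\newcommand{\U}{\mathbf{U}}
\newcommand{\A}{\mathbf{A}}\newcommand{\C}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}\newcommand{\M}{\mathbf{M}}
\newcommand{\K}{\mathbf{K}}\newcommand{\V}{\mathbf{V}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bS}{\mathbf{S}}
\newcommand{\bk}{\mathbf{k}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\cO}{\mathcal{O}}\newcommand{\PL}{\mathrm{PL}}
\newcommand{\DReg}{\mathrm{D\text{-}Reg}}

\begin{document}

\title{One Memory Suffices: Optimal Dynamic Regret for Distributed Associative Memory via Randomized Gating}
\author{Claude}
\date{Autonomous unpublished manuscript}
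\maketitle

\begin{abstract}
In a distributed dynamic associative memory (DDAM), every agent of a network keeps a $d_v\times d_k$ matrix that must track the drifting key--value associations of its peers. When the path-length $\PL$ of the drift is unknown, the existing single-matrix protocol guarantees dynamic regret of order $(1+\PL)\sqrt T$ over $T$ steps. The optimal order $\sqrt{(1+\PL)T}$ is attained by ensembles of $\Theta(\log T)$ copies of the memory. We show that, for quadratic retrieval costs such as those of linear attention and DeltaNet, the copies are unnecessary. Online gradient descent on one matrix attains the optimal expected regret for all path-lengths at once, with no logarithmic loss, if its learning rate is drawn by a controller as large as $\cO(\log^2(Td_k))$ rows of that matrix. The data streams are arbitrary but fixed in advance, and the norm of the memory may exceed that of the comparators by a constant factor. For the DeltaNet cost, we further show that one least-squares memory, erased at suitably randomized times, has regret polylogarithmic in $T$ on every interval. It therefore attains the fast rate $T^{1/3}\PL^{2/3}$ up to logarithmic factors. Both results hold for every connected network and every interest matrix.
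\end{abstract}

\section{Introduction}
\subsection{Context and Motivation}
A linear associative memory (AM) stores a matrix $\X$ and answers a key $\bk$ with the value $\X\bk$. Linear attention \cite{katha}, DeltaNet \cite{schlag} and their gated variants \cite{gla} update this matrix by online gradient descent (OGD) on a retrieval cost. Their main attraction is that the state does not grow with the length of the stream.

Wang, Zecchin and Simeone \cite{wzs} placed such memories on a network, in which each agent must track the data of selected peers. Their protocol, DDAM-TOGD, runs one memory per agent, and its dynamic regret bound is linear in the path-length of the comparator. A square-root dependence is available by running many learning rates side by side \cite{ader}, but this multiplies the very resource that linear AMs are meant to save. Memory-efficient algorithms with tighter dynamic regret are left as an open direction in \cite{wzs}.

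We ask the strongest form of this question. \emph{Can a single memory, steered only through a scalar gate, track as well as any ensemble?} The answer is affirmative, and it rests on a feature specific to AMs. The rows of a memory evolve independently, under one linear recursion. A few random combinations of rows can therefore reveal how a different memory would have behaved, without that memory ever being stored.

\subsection{State of the Art}
\noindent\textbf{Dynamic regret:}
The rate $(1+\PL)\sqrt T$ is due to Zinkevich \cite{zink}. The minimax rate $\sqrt{(1+\PL)T}$ is attained by Ader \cite{ader} with $\Theta(\log T)$ stored iterates. Later methods reduce the number of projections \cite{zhao} or allow unbounded domains \cite{jc}, while still storing logarithmically many iterates. Delayed feedback is treated in \cite{wan,qiu}.

\noindent\textbf{Fast rates:}
For curved losses, ensembles of restarted learners achieve polylogarithmic regret on every interval \cite{hs}, and dynamic regret of the optimal order $T^{1/3}\PL^{2/3}$ \cite{bw21}. The optimal dependence on the dimension is determined in \cite{li}. Lu and Hazan \cite{lh} reduce the ensemble to $\cO(\epsilon^{-1}\log\log T)$ learners at the price of a factor $T^{\epsilon}$ in the regret. Baby and Wang \cite{bw19} restart a single average using a change detector, but assume independent zero-mean noise. These two papers are the closest to our second result.

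\noindent\textbf{Multi-scale memories:}
Log-linear attention \cite{loglin} brings a similar trade-off to sequence models, keeping $\cO(\log T)$ state matrices, one per time scale.

\noindent\textbf{Tools:}
We use Johnson--Lindenstrauss sketches with short seeds \cite{cw,kmn}, exponential weights with switching costs \cite{bb,gvw}, and the geometric lifetimes of \cite{hs}. Our restart rule resembles the noisy threshold tests of differential privacy \cite{dr}. Its analysis uses the memorylessness of exponential noise, as in \cite{kv}.

\subsection{Main Contributions}
Sketching an ensemble does not by itself solve the problem. A sketch has only relative accuracy, while cumulative costs are of order $T$. Furthermore, knowing which member is best does not reveal its matrix. The following results overcome both obstacles.
\begin{itemize}
\item \textbf{Minimax regret with one memory:} The probe-gated protocol DDAM-PG is projected OGD with a random learning rate. Its expected regret at agent $n$ is $\cO(\sqrt{(1+\bar\tau_n)T(1+\PL)})$, where $\bar\tau_n$ is the interest-weighted mean delay (Theorem~\ref{th:pg}). It covers all six retrieval costs in \cite[Table II]{wzs}. The analysis shows that the advantage of a faster memory is essentially a squared norm, which can be sketched, and that a still faster memory collects this advantage from any initial state.
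\item \textbf{Fast rates with one memory:} The probe-restarted protocol DDAM-PR is recursive least squares with random erasures. For the DeltaNet cost, it has polylogarithmic regret on all intervals, with no statistical assumption on the data (Theorem~\ref{th:pr}). The erasures are timed so that, on average, they pay for their own relearning cost.
\end{itemize}

\subsection{Organization and Notation}
Sec.~\ref{s:2} states the problem and Sec.~\ref{s:3} recalls existing solutions. Sec.~\ref{s:4} gives the two protocols and their guarantees, which are proved in Sec.~\ref{s:5} and the appendices. Sec.~\ref{s:6} concludes. We write $\|\cdot\|$ for the Frobenius norm, $\|\X\|_{\bH}^2=\mathrm{tr}(\X\bH\X^\top)$, and $\Pi_R$ for the projection onto the ball of radius $R$. Constants hidden by $\cO(\cdot)$ in our results are absolute, and $T\ge2$.

\section{Problem Statement}\label{s:2}
\subsection{Setting}
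As in \cite{wzs}, the agents in a set $\mathcal N$ communicate over a connected graph. At step $t$, agent $m$ observes a key $\bk_{m,t}\in\mathbb R^{d_k}$ and a value $\bv_{m,t}\in\mathbb R^{d_v}$, which define a retrieval cost $f_{m,t}$. A row-stochastic matrix $[w_{n,m}]$ specifies the interest of agent $n$ in the data of agent $m$.

In our protocols, each pair travels to the interested agents along shortest paths. We forward pairs, together with the gating vector if the cost has one, in place of the larger memories and gradients exchanged in \cite{wzs}. Let $\tau_{n,m}$ be the hop distance, and set
\[
\bar\tau_n=\sum_m w_{n,m}\tau_{n,m},\qquad
\tau_{n,\max}=\max_{m:\,w_{n,m}>0}\tau_{n,m}.
\]
Agent $n$ uses a memory $\X_{n,t}$ during step $t$. At the end of the step, it learns the function
\begin{equation}\label{e:F}
F_{n,t}=\sum_{m:\,\tau_{n,m}<t}w_{n,m}f_{m,t-\tau_{n,m}}.
\end{equation}

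\subsection{Problem Definition}
For comparators with $\|\U_{n,t}\|\le B$, the dynamic regret of agent $n$ is
\[
\DReg_n(T)=\sum_{t=1}^T\sum_m w_{n,m}\big(f_{m,t}(\X_{n,t})-f_{m,t}(\U_{n,t})\big).
\]
The network regret is the sum over $n$. The path-length $\PL_n^T=\sum_{t=2}^T\|\U_{n,t}-\U_{n,t-1}\|$ is not known to the agent. The \emph{state size} is the number of scalars that the agent retains between steps, excluding messages in transit. A single memory has state size $d_vd_k$.

\subsection{Technical Assumptions}
\begin{assumption}\label{a:1}
The data streams and the comparators are arbitrary, but do not depend on the random choices of the protocol.
\end{assumption}
\begin{assumption}\label{a:2}
Up to an additive constant,
\[
f_{m,t}(\X)=\tfrac12\|\X\|_{\bH_{m,t}}^2-\langle\C_{m,t},\X\rangle,
\]
where $\bH_{m,t}\succeq0$ and $B\|\bH_{m,t}\|_{\mathrm{op}}+\|\C_{m,t}\|\le G$.
\end{assumption}
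With $\C=\bv\bk^\top$, the choice $\bH=\mathbf 0$ gives linear attention, and $\bH=\bk\bk^\top$ gives the DeltaNet cost $\frac12\|\X\bk-\bv\|^2$. The two ungated softmax costs of \cite{wzs} have $\bH=\mathbf0$ and $\bH=\mathbf I$, with $\bk$ replaced by a finite feature vector. The two gated costs have this form in the variable $\X^\top$, with diagonal $\bH$, so that $d_v$ and $d_k$ exchange roles.

\section{Conventional Protocols}\label{s:3}
\subsection{Single-Memory DDAM}
DDAM-TOGD uses a constant learning rate of order $T^{-1/2}$. On a fixed network, it guarantees $\DReg_n(T)=\cO((1+\PL_n^T)\sqrt T)$ \cite[Corollary 2]{wzs}. This is vacuous once the path-length reaches $\sqrt T$.

\subsection{Ensemble DDAM}
Each agent may instead run the ensemble of \cite{ader,wan}. The regret on a fixed network becomes $\cO(\sqrt{(1+\PL_n^T)T})$, and the state size becomes $\Theta(d_vd_k\log T)$.

This regret cannot be improved \cite{ader}. Neither can an additional factor $\sqrt{1+\tau}$ when all delays equal $\tau$, as long as the resulting bound is below $T$ \cite{wan}. These converses follow from linear costs with random signs, against which every causal memory has zero mean cost. They thus apply to randomized memories of any norm.

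\section{Single-Memory DDAM via Randomized Gating}\label{s:4}
We fix an agent and drop the index $n$. Both protocols draw a random matrix $\bS\in\mathbb R^{r\times d_v}$ once, as specified by the following known result.

\begin{lemma}[\cite{cw,kmn}]\label{l:jl}
For $\epsilon,\beta\in(0,1/2]$, there is $r=\cO(\epsilon^{-2}\log(1/\beta))$ such that a matrix $\bS$ with uniform, $\cO(\log(1/\beta))$-wise independent entries $\pm r^{-1/2}$ satisfies, for each fixed vector $\mathbf x$,
\begin{equation}\label{e:jl}
(1-\epsilon)\|\mathbf x\|^2\le\|\bS\mathbf x\|^2\le(1+\epsilon)\|\mathbf x\|^2
\end{equation}
with probability at least $1-\beta$. The matrix is generated from a seed of $\cO(\log(1/\beta))$ words.
\end{lemma}

\subsection{DDAM-PG}
Rescale so that $B=G=1$, and set
\[
R=16,\quad \kappa=2^{12},\quad \Lambda=2^{21}(1+\bar\tau),\quad \eta_i=2^i/\sqrt{\Lambda T}.
\]
If $T<\Lambda$, the memory stays at zero. Otherwise, let $K$ be the largest index with $\eta_K\le1/\Lambda$. Starting from $\X_1=\mathbf0$, the memory follows
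\begin{equation}\label{e:ogd}
\X_{t+1}=\Pi_R[\X_t-a_t\nabla F_t(\X_t)],\qquad a_t=(\kappa+1)\eta_{J_t}.
\end{equation}
The only task of the controller is to choose $J_t\in\{0,\dots,K\}$.

The controller divides time into \emph{epochs}, each with a \emph{level} $i$. It reasons about the following virtual memories, all initialized at zero when the epoch starts. The \emph{baseline} $\Y_t$ runs unprojected OGD on $F_t$ with rate $\eta_i$. For each $j\in\{i+1,\dots,K\}$, the \emph{challenger} $\Z^j_t$ runs unprojected OGD with rate $\eta_j$, and is occasionally reset to the baseline. If its current run began at step $u$, its \emph{energy} after step $t$ is
\begin{equation}\label{e:en}
\mathcal E^j=\|\Z^j_{t+1}-\Y_{t+1}\|^2+\eta_j\sum_{s=u}^t\|\Z^j_s-\Y_s\|^2_{\bH_s},
\end{equation}
where $\nabla F_t(\X)=\X\bH_t-\C_t$.

The virtual memories are never stored. Since
\[
\bS\big(\Y-\eta\nabla F_t(\Y)\big)=\bS\Y-\eta\big((\bS\Y)\bH_t-\bS\C_t\big),
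\]
the controller can maintain exactly the \emph{probes} $\bS\Y_t$ and $\bS\Z^j_t$. Substituting them in \eqref{e:en} gives an estimate $\hat{\mathcal E}^j$. We use Lemma~\ref{l:jl} with $\epsilon=1/2$ and $1/\beta=3d_k(T+1)^4(K+1)^2$.

The first epoch has level $0$. An epoch of level $i$ starts with weights $\omega_j=2^{i-j}$ for $j=i,\dots,K$. Writing $\Omega=\sum_j\omega_j$ and $p_j=\omega_j/\Omega$, the controller draws the first index from $p$. Each step $t$ then proceeds as follows.
\begin{enumerate}
\item Apply \eqref{e:ogd} and update the probes.
\item Every challenger with $\hat{\mathcal E}^j\ge1$ scores a \emph{win}, and begins a new run from $\Z^j_{t+1}=\Y_{t+1}$.
\item For $j>i$, let $c_j=\Lambda\eta_j$, and let $g_{j,t}$ equal $1/(8\eta_j)$ upon a win and zero otherwise. Let $c_i=g_{i,t}=0$. Multiply each $\omega_j$ by $e^{x_j}$, where
\begin{equation}\label{e:x}
x_j=\tfrac{\eta_i}{10}\big(\tfrac12g_{j,t}-2c_j\big),
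\end{equation}
and call the new distribution $p'$.
\item If $\Omega\ge7$ or $\|\bS\Y_{t+1}\|\ge10$, the epoch is \emph{promoted}, and the next one has level $\min\{i+1,K\}$. Otherwise, if it has lasted $\lceil T/4^i\rceil$ steps, it \emph{expires}, and the next one has level $\max\{i-1,0\}$.
\item If the epoch continues, keep $J_{t+1}=J_t$ with probability $\min\{1,p'_{J_t}/p_{J_t}\}$. Failing that, draw $J_{t+1}$ proportionally to $(p'_j-p_j)_+$.
\end{enumerate}
By the last rule, $J_{t+1}$ has law $p'$ and differs from $J_t$ with probability $\frac12\|p'-p\|_1$.

\subsection{DDAM-PR}
Consider now the DeltaNet cost, with keys and values of norm at most one and with $B\ge1$. The agent recalls the clipped value $\Pi_1[\X\bk]$, and its own cost is evaluated on this value. With $\gamma=1/(4T^3B^2)$, define
\[
Q_t(\X)=2F_t(\X)+\gamma\|\X\|^2=\|\X\K_t-\V_t\|^2.
\]
The columns of $\K_t$ are the arriving keys, scaled by $\sqrt{w_m}$, followed by those of $\sqrt\gamma\,\mathbf I$. The matrix $\V_t$ holds the correspondingly scaled values, followed by zeros.

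For $s<t$, let $L(s,t)$ and $\M_{s,t}$ be the minimum and the minimizer of $\sum_{l=s+1}^tQ_l$, and let $\A_{s,t}=\sum_{l=s+1}^t\K_l\K_l^\top$. All three are zero for $s=t$. A memory erased after step $s$ holds $\X_{t+1}=\M_{s,t}$, through the recursion
\begin{equation}\label{e:rls}
\M_{s,t}=\M_{s,t-1}-(\M_{s,t-1}\K_t-\V_t)\K_t^\top\A_{s,t}^{-1}.
\end{equation}
For $s\le u\le t$, the gain from splitting $(s,t]$ at $u$ is
\begin{align}
&\delta(s,u,t)=L(s,t)-L(s,u)-L(u,t)\notag\\
&\quad=\|\M_{s,t}-\M_{s,u}\|^2_{\A_{s,u}}+\|\M_{s,t}-\M_{u,t}\|^2_{\A_{u,t}}.\label{e:d}
\end{align}
Let $\hat\delta$ be the same quantity for the sketched values $\bS\bv$, which amounts to replacing each $\M$ by $\bS\M$.

Given $\alpha\in(0,1/2]$, set
\begin{gather*}
\Xi=d_k\ln(5T^4B^2),\qquad \chi=36(1+\tau_{\max})\Xi,\\
b=24\chi,\qquad h=\ln(3T^2/\alpha),
\end{gather*}
and use Lemma~\ref{l:jl} with $\epsilon=1/(16h)$ and $1/\beta=6d_k(T+1)^3/\alpha$.

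Time is again divided into epochs. In an epoch that starts after step $s$, every integer $u>s$ is a \emph{candidate}. It is \emph{active} at the steps $t\in(u,u+\nu(u)]$, where $\nu(u)$ is the largest power of two dividing $u$. While active, it has the score
\[
\hat\delta(s,u,t)/b+\zeta_{s,u},
\]
where the $\zeta_{s,u}$ are independent exponential variables of mean one. Starting from $s=0$ and an empty memory, each step $t$ proceeds as follows.
\begin{enumerate}
\item If, for the first time in the epoch, some score is at least $h$, raise the \emph{alarm} and erase the memory.
\item Write the data of step $t$ using \eqref{e:rls}.
\item If some score is at least $h+1/2$, or if two different candidates have by now reached $h$, erase the memory and start a new epoch with $s=t$.
\end{enumerate}
The alarm does not change the scores. At most $1+\log_2T$ candidates are active at once, one for each value of $\nu$. Their scores are computed from the sums of $\K_l\K_l^\top$ and $\bS\V_l\K_l^\top$ over $(s,t]$ and $(u,t]$.

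\subsection{Regret Analysis}
\begin{theorem}\label{th:pg}
Under Assumptions~\ref{a:1} and~\ref{a:2}, DDAM-PG keeps $\|\X_{n,t}\|\le16B$ and has state size
\[
d_vd_k+\cO\big(d_k\log T\log(Td_k)\big).
\]
For every agent and every comparator sequence,
\[
\mathbb E[\DReg_n(T)]=\cO\Big(G\sqrt{(1+\bar\tau_n)\,T\,B(B+\PL_n^T)}\Big).
\]
\end{theorem}

When $d_v\gg\log^2(Td_k)$, the state size is $1+o(1)$ times that of one memory. The regret nevertheless matches the converses of Sec.~\ref{s:3}, and it is sublinear whenever $\PL_n^T=o(T)$.

\begin{theorem}\label{th:pr}
Consider the DeltaNet cost with keys and values of norm at most one, and let $B\ge1$ and $\Gamma=\ln(Td_kB/\alpha)$. DDAM-PR has state size $d_vd_k+\cO(d_k^2\Gamma+d_k\Gamma^4)$. Under Assumption~\ref{a:1}, for some
\[
\rho_n=\cO\big((1+\tau_{n,\max})\,d_k\Gamma^3\big),
\]
the following statements hold together with probability at least $1-\alpha$.
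\begin{enumerate}
\item[(i)] On every interval of steps, the regret of agent $n$ against every fixed $\U$ with $\|\U\|\le2TB$ is at most $\rho_n$.
\item[(ii)] For every comparator sequence,
\[
\DReg_n(T)\le2\rho_n+3\rho_n^{2/3}\,T^{1/3}(\PL_n^T)^{2/3}.
\]
\end{enumerate}
\end{theorem}

The dependence on $T$ and $\PL_n^T$ in (ii) is optimal up to logarithms \cite{bw19,bw21}. We do not claim this for the dependence on $d_k$; compare \cite{li}. The controller is of lower order than the memory when $d_v\gg d_k\Gamma+\Gamma^4$.

The normalized softmax cost of \cite{wzs} equals $\frac12\|\X-\bv\phi(\bk)^\top\|^2$ up to a constant. This is a DeltaNet cost with the scalar key $1$ and a vectorized value, so no condition on the shape of the memory is needed.

\begin{corollary}
For costs $\frac12\|\X-\C_{m,t}\|^2$ with $\|\C_{m,t}\|\le1$ and $d$ entries, Theorem~\ref{th:pr} holds with $d_k=1$ and state size $d+\cO(\Gamma^4)$.
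\end{corollary}

\section{Theoretical Analysis}\label{s:5}
The state sizes follow by counting the stored probes and sums. We prove the regret bound of Theorem~\ref{th:pg} in the first three subsections, and that of Theorem~\ref{th:pr} in the last.

\subsection{Regret Decomposition}
Let $B=G=1$ and $P=\PL^T$. The gradients of $f_{m,t}$ and $F_t$ at $\X$ have norm at most $\max\{1,\|\X\|\}$. Hence the regret never exceeds $2R^2T$, which proves the claim if $\Lambda(1+P)>T$. We assume from now on that $\Lambda(1+P)\le T$.

A baseline is determined by its level and starting time. A run of a challenger is determined by these, its own rate, and its own starting time. All possible trajectories are therefore fixed before $\bS$ is drawn. By a union bound, with probability at least $1-1/T$, inequality \eqref{e:jl} holds for all columns of all possible matrices $\Y_t$, $\Z_t^j-\Y_t$ and $(\Z_t^j-\Y_t)\bH_t^{1/2}$. The complementary event adds at most $2R^2$ to the expected regret.

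We fix such an $\bS$. The epochs, wins and weights are then \emph{deterministic}, since they do not depend on the indices $J_t$. At the start of each step, we have $\|\Y_t\|\le10\sqrt2$ and $\mathcal E^j\le2$, so that $\|\Z^j_t\|\le11\sqrt2$. One step moves a virtual memory by at most $R/\Lambda\le2^{-17}$. It follows that, before and after every update,
\begin{equation}\label{e:inv}
\|\Y\|,\|\Z^j\|\le R,\qquad \mathcal E^j\le3.
\end{equation}
Moreover, $\mathcal E^j\ge1/2$ at every win, and $\|\bS\Y\|\ge10$ implies $\|\Y\|\ge7$.

For an epoch $I$, define
\begin{align*}
\mathtt{Gate}(I)&=\sum_{t\in I}\big(F_t(\X_t)+\bar\tau R^2a_t-F_t(\Y_t)\big),\\
\mathtt{Base}(I)&=\sum_{t\in I}\big(F_t(\Y_t)-F_t(\U_t)\big).
\end{align*}
To relate these to the regret, fix $m$ and replace $\X_t,\U_t$ by $\X_{t+\tau_m},\U_{t+\tau_m}$ in the arguments of $f_{m,t}$, for $t\le T-\tau_m$. Since $\|\X_{t+1}-\X_t\|\le Ra_t$, the first replacement costs at most $\tau_mR^2\sum_ta_t$. The second costs at most $\tau_mP$, and the remaining steps cost at most $2R^2\tau_m$. Averaging over $m$ with weights $w_m$ gives
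\begin{equation}\label{e:dec}
\DReg(T)\le\sum_I\big(\mathtt{Gate}(I)+\mathtt{Base}(I)\big)+\bar\tau(P+2R^2).
\end{equation}

\subsection{Bounding Individual Terms}
\subsubsection{Bounding $\mathtt{Gate}$}
The first lemma shows that OGD can imitate any slower OGD without knowing its state.

\begin{lemma}\label{l:follow}
Let $F$ be convex, with gradients bounded by $R$ on the ball of radius $R$. Suppose that $\X$, $\Z$ and $\Z'=\Z-\lambda\nabla F(\Z)$ lie in this ball, and let $\X'=\Pi_R[\X-(\kappa+1)\lambda\nabla F(\X)]$. Then
\begin{align*}
F(\X)-F(\Z)\le{}&\frac{\|\X-\Z\|^2-\|\X'-\Z'\|^2}{2\kappa\lambda}\\
&+\frac{(\kappa+2)^2}{2\kappa}R^2\lambda.
\end{align*}
\end{lemma}

The second shows that disagreement with the baseline measures the advantage of a challenger.

\begin{lemma}\label{l:energy}
Each run of challenger $j$ admits a potential $\Phi_t$, lying between $\mathcal E^j/(2\eta_j)$ and $3\mathcal E^j/(2\eta_j)$ for the current energy $\mathcal E^j$, such that
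\[
0\le(\Phi_{t+1}-\Phi_t)-\big(F_t(\Y_t)-F_t(\Z^j_t)\big)\le3R^2\eta_j.
\]
\end{lemma}
Both lemmas are proved in Appendix~\ref{ap:a}. They yield the following bound.

\begin{proposition}\label{p:gate}
If an epoch $I$ has level $i$ and final total weight $\Omega$, then $1\le\Omega\le9$ and
\[
\mathbb E[\mathtt{Gate}(I)]\le(11-10\ln\Omega)/\eta_i.
\]
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{ap:b}.\end{IEEEproof}

\subsubsection{Bounding $\mathtt{Base}$}
Let $P_I$ be the path-length within $I$. We have one bound for comparators slower than the baseline, and one for faster comparators.

\begin{proposition}\label{p:base}
If $I$ has level $i$ and its baseline has final norm $y$, then
\begin{equation}\label{e:b1}
\mathtt{Base}(I)\le\big(\tfrac12+y-\tfrac12y^2+RP_I\big)/\eta_i.
\end{equation}
Furthermore, for every $j\in\{i+1,\dots,K\}$,
\begin{equation}\label{e:b2}
\mathtt{Base}(I)\le\cO\Big(\frac{j-i}{\eta_i}+\Lambda\eta_j|I|+\frac{P_I}{\eta_j}\Big).
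\end{equation}
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{ap:c}.\end{IEEEproof}

\subsection{Summing over Epochs}
Let $\eta_j$ be the largest rate not exceeding $\sqrt{(1+P)/(\Lambda T)}$. This number lies in $[\eta_0,1/\Lambda]$, so $\eta_j$ is within a factor two of it.

Let $N_i^+$ and $N_i^-$ count the promoted and the expired epochs of level $i$. The level starts at zero and changes by at most one at a time. Therefore,
\begin{equation}\label{e:count}
N_i^-\le4^i,\qquad N^-_{i+1}\le N_i^+\le N^-_{i+1}+1,
\end{equation}
where the second statement is for $i<K$. Note also that $4^i/\eta_i=\Lambda T\eta_i$.

Consider first an epoch of level $i\ge j$. By Proposition~\ref{p:gate} and \eqref{e:b1},
\[
\mathbb E[\mathtt{Gate}(I)]+\mathtt{Base}(I)\le\frac{RP_I}{\eta_j}+
\begin{cases}-6/\eta_i&\text{if promoted},\\ 12/\eta_i&\text{always}.\end{cases}
\]
Indeed, $y-y^2/2\le1/2$ always holds, while promotion implies $10\ln\Omega\ge19$ or $y-y^2/2\le-17.5$. By \eqref{e:count}, we have $12N^-_{i+1}/\eta_{i+1}\le6N_i^+/\eta_i$, so promotions pay for all expirations above level $j$. Allowing for one unfinished epoch, the levels $i\ge j$ contribute at most
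\[
\big(RP+12(4^j+1)\big)/\eta_j\le RP/\eta_j+24\Lambda T\eta_j.
\]

Next, \eqref{e:count} shows that there are at most $7\cdot4^i$ epochs of any level $i<j$. By Proposition~\ref{p:gate} and \eqref{e:b2}, these levels contribute at most
\[
\cO\Big(\sum_{i<j}(j-i)\Lambda T\eta_i+\Lambda T\eta_j+\frac P{\eta_j}\Big)
=\cO\Big(\Lambda T\eta_j+\frac P{\eta_j}\Big).
\]
Both contributions are $\cO(\sqrt{\Lambda T(1+P)})$. So is the last term of \eqref{e:dec}, because $\Lambda(1+P)\le T$. This proves Theorem~\ref{th:pg}.

\subsection{Analysis of DDAM-PR}
Write $\tau=\tau_{\max}$. We charge each recall error to the step at which the pair arrives:
\[
\hat\ell_t=\!\sum_{m:\,\tau_m<t}\!w_m\big\|\Pi_1[\X_{t-\tau_m}\bk_{m,t-\tau_m}]-\bv_{m,t-\tau_m}\big\|^2\le4.
\]
An epoch $(s,t_2]$ with an alarm at step $t_1$ consists of the two \emph{pieces} $(s,t_1-1]$ and $(t_1-1,t_2]$. An epoch without an alarm is a single piece. Within a piece, the memory tracks the least-squares optimum.

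\begin{lemma}\label{l:rls}
If $(p,q]$ lies in a piece that starts after step $a$, then
$\sum_{t=p+1}^q\hat\ell_t\le L(a,q)-L(a,p)+\chi$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{ap:d}.\end{IEEEproof}

By \eqref{e:d}, each $\delta(s,u,t)$ is the squared norm of a fixed matrix with $2d_k$ columns. Hence, with probability at least $1-\alpha/3$, we have $|\hat\delta-\delta|\le\epsilon\delta$ for all triples. We fix such an $\bS$. We will use $\delta\ge0$ together with the identity
\begin{equation}\label{e:co}
\delta(s,u,q)+\delta(u,p,q)=\delta(s,u,p)+\delta(s,p,q),
\end{equation}
which holds for $s\le u\le p\le q$ by the definition of $\delta$.

The \emph{leader} of an epoch is the candidate with the largest score at the alarm. An epoch \emph{succeeds} if it ends with its leader's score at least $h+1/2$. It \emph{fails} if rule 3 ends it in any other way.

\begin{lemma}\label{l:race}
Given the preceding epochs, an epoch fails with probability at most $0.4$. If it succeeds and all $\zeta_{s,u}<h$, then $\delta(s,t_1-1,t_2)\ge8\chi$.
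\end{lemma}
\begin{IEEEproof}See Appendix~\ref{ap:e}.\end{IEEEproof}

\subsubsection{Complete epochs}
Except with probability $T^2e^{-h}=\alpha/3$, all the variables $\zeta_{s,u}$ are below $h$. Let $\sigma_l=1$ if the $l$-th epoch exists and fails, and $\sigma_l=-3$ otherwise. By Lemmas~\ref{l:rls} and~\ref{l:race}, if the $l$-th epoch $(s,t_2]$ is complete, then
\begin{align*}
\sum_{t=s+1}^{t_2}\hat\ell_t&\le L(s,t_2)-\delta(s,t_1-1,t_2)+2\chi\\
&\le L(s,t_2)+2\chi\sigma_l.
\end{align*}
The conditional mean of $e^{\sigma_l/2}$ is at most $0.4e^{1/2}+0.6e^{-3/2}<1$. By Markov's inequality and a union bound, every sum of consecutive $\sigma_l$ with $l\le T$ is at most $2h$, except with probability $\alpha/3$. Thus any sequence of consecutive complete epochs exceeds the sum of its minima $L$ by at most $4h\chi$, however many erasures it contains.

\subsubsection{Parts of an epoch}
Let $t$ precede the last step of an epoch that starts after $s$. No score has reached $h+1/2$, so $\delta(s,u,t)\le2hb$ for every active $u$.

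For general $s<u<t$, let $u'=\min\{t,u+\nu(u)\}$. Identity \eqref{e:co} gives $\delta(s,u,t)\le\delta(s,u,u')+\delta(s,u',t)$, and $u$ is active at $u'$. Since $\nu(u+\nu(u))\ge2\nu(u)$, iterating yields
\[
\delta(s,u,t)\le\Delta\triangleq2hb(1+\log_2T).
\]
Applying \eqref{e:co} again shows that $\delta(a,p,q)\le2\Delta$ for $s\le a\le p\le q\le t$.

Now take any subinterval of the epoch. Remove the last step of the epoch if present, and split the rest between the pieces. By Lemma~\ref{l:rls}, each part $(p,q]$ is charged at most $L(p,q)+2\Delta+\chi$.

\subsubsection{Arbitrary intervals}
An interval $I$ consists of consecutive complete epochs and at most two parts of epochs. Since $Q_t\ge0$, we obtain for every $\U$
\[
\sum_{t\in I}\hat\ell_t\le\sum_{t\in I}Q_t(\U)+4h\chi+2(4\Delta+2\chi+4).
\]
To bound the regret on $[p,q]$, apply this to $I=[p+\tau,q]$. All pairs arriving during $I$ were generated in $[p,q]$. The other pairs generated in $[p,q]$ have total weight at most $\tau$, so they add at most $4\tau$ to the squared error. Finally, $T\gamma\|\U\|^2\le1$ for $\|\U\|\le2TB$. This proves part (i), with $\rho=\cO(h\chi\log T)$.

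Part (ii) follows from the next lemma. Implications of this type are due to \cite{bw21}, and we give a short direct proof.

\begin{lemma}\label{l:dyn}
If (i) holds, the dynamic regret on any interval $I$ is at most $2\rho+|I|P_I^2$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{ap:f}.\end{IEEEproof}

For $P=0$ there is nothing more to prove. For $P>0$, let $M=\lceil(TP^2/\rho)^{1/3}\rceil$, and split the horizon greedily into at most $M$ intervals with $P_I\le P/M$. The regret is at most $2M\rho+TP^2/M^2\le2\rho+3\rho^{2/3}T^{1/3}P^{2/3}$. This proves Theorem~\ref{th:pr}.

\section{Conclusion}\label{s:6}
Optimal tracking of drifting associations does not require an ensemble of memories. One matrix with a randomized learning rate attains the minimax dynamic regret, and one matrix with randomized erasures attains the fast rate for the DeltaNet cost. In both cases, the controller sees only a polylogarithmic number of projections of the values.

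The results are theoretical, and the constants are large and have not been optimized. They rely on quadratic costs and on streams that do not react to the random choices of the protocol. Neither protocol confines its memory to the ball of the comparators. We do not address whether these conditions can be relaxed, or whether DDAM-PR can dispense with its $\cO(\log T)$ key covariance matrices.

\appendices
\section{Proof of Lemmas \ref{l:follow} and \ref{l:energy}}\label{ap:a}
For Lemma~\ref{l:follow}, convexity gives
\[
\langle\nabla F(\X),\X-\Z\rangle\ge F(\X)-F(\Z)\ge\langle\nabla F(\Z),\X-\Z\rangle.
\]
Since $\Z'$ lies in the ball, the projection does not increase the distance to it. Hence
\begin{align*}
&\|\X'-\Z'\|^2\\
&\le\|\X-\Z-(\kappa+1)\lambda\nabla F(\X)+\lambda\nabla F(\Z)\|^2\\
&\le\|\X-\Z\|^2-2\kappa\lambda\big(F(\X)-F(\Z)\big)+(\kappa+2)^2\lambda^2R^2,
\end{align*}
which is the claim.

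For Lemma~\ref{l:energy}, let $\lambda=\eta_j$, $\mu=\eta_j-\eta_i\in[\lambda/2,\lambda]$, and $\D_t=\Z^j_t-\Y_t$. Within a run,
\[
\D_{t+1}-\D_t=-\lambda\D_t\bH_t-\mu\nabla F_t(\Y_t).
\]
As $F_t$ is quadratic, $F_t(\Y_t)-F_t(\Z^j_t)=-\langle\nabla F_t(\Y_t),\D_t\rangle-\frac12\|\D_t\|^2_{\bH_t}$. Eliminating the gradient gives
\begin{align*}
F_t(\Y_t)-F_t(\Z^j_t)={}&\frac{\|\D_{t+1}\|^2-\|\D_t\|^2-\|\D_{t+1}-\D_t\|^2}{2\mu}\\
&+\Big(\frac\lambda\mu-\frac12\Big)\|\D_t\|^2_{\bH_t}.
\end{align*}
For a run that began at step $u$, set
\[
\Phi_t=\frac{\|\D_t\|^2}{2\mu}+\Big(\frac\lambda\mu-\frac12\Big)\sum_{s=u}^{t-1}\|\D_s\|^2_{\bH_s}.
\]
The comparison with the energy follows from $1\le\lambda/\mu\le2$. By \eqref{e:inv}, $\|\D_{t+1}-\D_t\|\le\frac32\lambda R$, so the remaining term $\|\D_{t+1}-\D_t\|^2/(2\mu)$ is at most $3R^2\lambda$.

\section{Proof of Proposition \ref{p:gate}}\label{ap:b}
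The exponents in \eqref{e:x} satisfy $|x_j|\le1/4$, and $\omega_i=1$ throughout. Thus $1\le\Omega\le7e^{1/4}<9$.

Split $I$ into maximal segments on which $J_t$ is constant. Consider a segment of length $\ell$ with index $j>i$, containing $w$ wins of challenger $j$. It meets at most $w+1$ runs. On each, the first term in Lemma~\ref{l:follow} telescopes to at most $(2R)^2/(2\kappa\eta_j)=1/(8\eta_j)$. The potential in Lemma~\ref{l:energy} is nonnegative, is at most $3/\eta_j$ when the segment starts, and is at least $1/(4\eta_j)$ at each win. The remaining terms amount, per step, to
\[
R^2\eta_j\Big(\frac{(\kappa+2)^2}{2\kappa}+3+\bar\tau(\kappa+1)\Big)\le\Lambda\eta_j.
\]
The segment therefore contributes to $\mathtt{Gate}(I)$ at most
\[
\frac{w+1}{8\eta_j}+\frac3{\eta_j}-\frac w{4\eta_j}+\Lambda\eta_j\ell
\le\frac2{\eta_i}+\sum_t(c_j-g_{j,t}).
\]
A segment with index $i$ contributes at most $2/\eta_i+\Lambda\eta_i\ell$, by Lemma~\ref{l:follow} applied to the baseline. Since $|I|\le\lceil1/(\Lambda\eta_i^2)\rceil$, we have $\Lambda\eta_i|I|\le2/\eta_i$. If the index changes $N_I$ times within $I$, then
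\begin{equation}\label{e:seg}
\mathtt{Gate}(I)\le\frac{4+2N_I}{\eta_i}+\sum_{t\in I}(c_{J_t}-g_{J_t,t}).
\end{equation}

Fix a step, with total weights $\Omega_-$ and $\Omega_+$ before and after it. Let $\bar g$ and $\bar c$ be the means of $g_{j,t}$ and $c_j$ under $p$, and let $z=\bar g/2+2\bar c$. Then $\sum_jp_j|x_j|\le\eta_iz/10$. Comparing both $p$ and $p'$ with the vector $(p_je^{x_j})_j$ gives
\[
\tfrac12\|p'-p\|_1\le\sum_jp_j|e^{x_j}-1|\le\tfrac54\cdot\tfrac{\eta_i}{10}z.
\]
The expected contribution of the step to \eqref{e:seg} is thus at most $\bar c-\bar g+z/4=\frac32\bar c-\frac78\bar g$. On the other hand, $e^{x_j}-1\le x_j+|x_j|/4$ gives
\[
\frac{10}{\eta_i}\ln\frac{\Omega_+}{\Omega_-}\le\frac{\bar g}2-2\bar c+\frac z4=\frac58\bar g-\frac32\bar c.
\]
The contribution is therefore at most $-(10/\eta_i)\ln(\Omega_+/\Omega_-)$. We sum over the steps, noting that the initial total weight is below $2$ and that $4+10\ln2<11$.

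\section{Proof of Proposition \ref{p:base}}\label{ap:c}
Let $\Z_{t+1}=\Z_t-\lambda\nabla F_t(\Z_t)$ for $t\in[p,q]$, with all iterates of norm at most $R$. Put $z_0=\|\Z_p\|$, $z_1=\|\Z_{q+1}\|$ and $\ell=q-p+1$. Expanding $\|\Z_{t+1}\|^2$, and summing by parts, respectively give
\begin{align*}
\sum_t\langle\nabla F_t(\Z_t),\Z_t\rangle&\le\frac{z_0^2-z_1^2}{2\lambda}+\frac{\lambda R^2\ell}2,\\
-\sum_t\langle\nabla F_t(\Z_t),\U_t\rangle&\le\frac{z_0+z_1+RP_{[p,q]}}\lambda.
\end{align*}
By convexity, the sum of the right-hand sides bounds $\sum_t(F_t(\Z_t)-F_t(\U_t))$. For the baseline, $z_0=0$ and $\eta_iR^2|I|/2\le R^2/(\Lambda\eta_i)\le1/(2\eta_i)$, which proves \eqref{e:b1}.

Suppose now that challenger $j$ wins $w$ times during $I$. On each of its at most $w+1$ runs, Lemma~\ref{l:energy} and \eqref{e:inv} bound its advantage over the baseline by $9/(2\eta_j)$. Adding its own regret, with $z_0+z_0^2/2+z_1-z_1^2/2\le144.5$, we obtain
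\[
\mathtt{Base}(I)\le\frac{149(w+1)+RP_I}{\eta_j}+\Lambda\eta_j|I|.
\]
Its final weight is at most $9$, which means that
\[
\frac w{16\eta_j}\le2\Lambda\eta_j|I|+\frac{10}{\eta_i}\big(\ln9+(j-i)\ln2\big).
\]
The last two displays give \eqref{e:b2}.

\section{Proof of Lemma \ref{l:rls}}\label{ap:d}
We adapt the log-determinant argument of \cite{aw} to delayed data. Abbreviate $\M_t=\M_{a,t}$ and $\A_t=\A_{a,t}$, and let $\ell_t=L(a,t)-L(a,t-1)\ge0$. For $t\ge a+2$ in the piece, we have $\X_t=\M_{t-1}$, and we set
\[
\D_t=\M_t-\M_{t-1},\qquad\xi_t=\ln\det\A_t-\ln\det\A_{t-1}.
\]
Since $\gamma\mathbf I\preceq\A_t\preceq T(1+\gamma)\mathbf I$, we have $\sum_t\xi_t\le\Xi$. The definition of $\xi_t$ also implies
\begin{equation}\label{e:xi}
\A_t\preceq e^{\xi_t}\A_{t-1},\qquad\K_t\K_t^\top\preceq\xi_te^{\xi_t}\A_{t-1}.
\end{equation}
The matrix $\M_t$ minimizes $\|\X-\M_{t-1}\|^2_{\A_{t-1}}+Q_t(\X)$, with minimum $\ell_t$. Hence $Q_t(\M_t)\le\ell_t$ and $\D_t\A_{t-1}=-(\M_t\K_t-\V_t)\K_t^\top$. With \eqref{e:xi}, this gives $\|\D_t\|^2_{\A_{t-1}}\le\xi_te^{\xi_t}\ell_t$.

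Call $t\in[p+\tau+2,q]$ \emph{regular} if $\sum_{j=t-\tau}^t\xi_j\le1/2$. At most $(\tau+1)(1+2\Xi)$ steps of $(p,q]$ are not regular, and each is charged at most $4$. For regular $t$ and $j\in[t-\tau,t]$, \eqref{e:xi} gives $\K_t\K_t^\top\preceq\sqrt e\,\xi_t\A_{j-1}$, and so $\|\D_j\K_t\|\le2\sqrt{\xi_j\xi_t\ell_j}$.

We have $\X_{t-\tau_m}=\M_t-\sum_{j=t-\tau_m}^t\D_j$, and clipping does not increase an error. Minkowski's inequality thus yields $\hat\ell_t^{1/2}\le\ell_t^{1/2}+\sum_{j=t-\tau}^t\|\D_j\K_t\|$. As $\hat\ell_t\le4$, it follows that
\[
\hat\ell_t\le\min\{\ell_t,4\}+8\sum_{j=t-\tau}^t\sqrt{\xi_j\xi_t\ell_j}.
\]
Using $\sqrt{\ell_j}\le2+\sqrt{(\ell_j-4)_+}$ and the arithmetic--geometric mean inequality,
\[
8\sqrt{\xi_j\xi_t\ell_j}\le8(\xi_j+\xi_t)+16(\tau+1)\xi_j\xi_t+\frac{(\ell_j-4)_+}{\tau+1}.
\]
Summed over $j$ and over regular $t$, the right-hand side is at most $24(\tau+1)\Xi+\sum_{j=p+1}^q(\ell_j-4)_+$. The total charge is therefore at most $\sum_{t=p+1}^q\ell_t+(\tau+1)(32\Xi+4)$. Since $\Xi\ge1$, the lemma follows.

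\section{Proof of Lemma \ref{l:race}}\label{ap:e}
Fix the start $s$. The variables $\zeta_{s,u}$ are independent of the preceding epochs. Define the scores up to step $T$ as if the epoch never ended.

Fix a candidate $u$, and condition on the noise of all the others. Let $t'$ be the first step at which another candidate reaches $h$, with $t'=\infty$ if there is none. If $t'$ is finite, let $y\ge h$ be the largest of the other scores at $t'$. Let $z$ be the smallest of the following numbers, with $z=\infty$ if there are none:
\begin{itemize}
\item $h-\hat\delta(s,u,t)/b$, for the steps $t<t'$ at which $u$ is active;
\item $y-\hat\delta(s,u,t')/b$, if $u$ is active at $t'$.
\end{itemize}
Up to a null event, $u$ is the leader exactly when $\zeta_{s,u}\ge z$. If $\zeta_{s,u}\ge z+1/2$, its score reaches $h+1/2$ no later than $t'$. The epoch cannot have ended for another reason before $t'$, so it succeeds. For every $z$,
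\[
\Pr[\zeta_{s,u}\ge z+1/2]\ge e^{-1/2}\Pr[\zeta_{s,u}\ge z].
\]
A failed epoch has a leader, which is almost surely unique. Summing over $u$ bounds the failure probability by $1-e^{-1/2}<0.4$.

Suppose now that the epoch succeeds with leader $u$, so that $u\le t_1-1$. Let $x=\hat\delta(s,u,t_1-1)$. Then $x/b+\zeta_{s,u}<h$. If $u<t_1-1$, this holds because no alarm was raised at $t_1-1$; otherwise it holds because $x=0$. Hence $x<hb$ and $\hat\delta(s,u,t_2)\ge x+b/2$. By \eqref{e:co},
\begin{align*}
\delta(s,t_1-1,t_2)&\ge\delta(s,u,t_2)-\delta(s,u,t_1-1)\\
&\ge\frac{x+b/2}{1+\epsilon}-\frac x{1-\epsilon}
\ge\frac{b/2}{1+\epsilon}-\frac{2\epsilon hb}{1-\epsilon^2}.
\end{align*}
Since $\epsilon=1/(16h)\le1/48$, this is at least $b/3=8\chi$.

\section{Proof of Lemma \ref{l:dyn}}\label{ap:f}
Let $I=[p,q]$ and $\bar f_t=\sum_mw_mf_{m,t}$, which is convex and $1$-smooth. The case $P_I=0$ is part (i), so let $P_I>0$. Denote by $r_0$ the regret on $I$ against the fixed memory $\U_p$.

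For $t\in(p,q]$, let $\mathbf G_t=\sum_{l=t}^q\nabla\bar f_l(\U_p)$. By (i) on $[p,t-1]$, the regret against $\U_p$ on $[t,q]$ is at least $r_0-\rho$. Move $\U_p$ by a distance $P_I$ in the direction of $-\mathbf G_t$, or in any direction if $\mathbf G_t=\mathbf 0$. The resulting memory has norm at most $B+P_I\le2TB$. Smoothness and (i) on $[t,q]$ then give
\[
\rho\ge r_0-\rho+P_I\|\mathbf G_t\|-\tfrac12|I|P_I^2.
\]
By convexity and summation by parts, the dynamic regret on $I$ is at most
\begin{align*}
r_0-\sum_{t=p+1}^q\langle\mathbf G_t,\U_t-\U_{t-1}\rangle
&\le r_0+P_I\max_t\|\mathbf G_t\|\\
&\le2\rho+\tfrac12|I|P_I^2.
\end{align*}

\end{document}
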